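\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Bop}{\mathcal{B}_{\mathrm{op}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\title{Sketchy, Sharpened: The Price of Sketching in Adaptive Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sketchy AdaGrad (Feinberg et al., 2023) replaces the $d\times d$ gradient covariance $G$ by a Frequent Directions sketch of size $\ell$. Its regret guarantee is the full-matrix bound $\tr G^{1/2}$ plus a penalty $d\sqrt{\Omega_\ell}$, where $\Omega_\ell$ measures the tail of the spectrum. We determine what this penalty should be. In the Euclidean setting of the original theorem there is none. We compute the worst-case regret of the unmodified algorithm exactly, for every $G$ and $\ell$, and it never exceeds that of full-matrix AdaGrad. For matrix parameters bounded in operator norm, where preconditioning does improve on a scalar step size, the penalty is $\sqrt{d\ell\,\Omega_\ell}$. A new compensation rule attains it, improving the best known penalty by a factor $\sqrt{d/\ell}$. Conversely, for every positive spectrum, this penalty is unavoidable for any randomized method that decides from the exact gradient sum and $cd\ell$ further bits, even against an oblivious adversary. The two bounds match up to a constant factor in regret and a logarithmic factor in bits.
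\end{abstract}

\section{Introduction}

Full-matrix AdaGrad \cite{duchi} preconditions its steps with the inverse square root of $G_t=\sum_{s\le t}g_sg_s^\top$, at a cost of $d^2$ stored numbers. Feinberg, Chen, Sun, Anil and Hazan \cite{sketchy} reduce this to $d\ell$. They keep a Frequent Directions (FD) sketch of $G_t$ and add a multiple of the identity large enough to dominate what the sketch has lost. On a domain of diameter $D$, their main theorem bounds the regret by
\begin{equation}\label{eq:source}
D\Big(\sqrt2\,\tr G_T^{1/2}+d\sqrt{\Omega_\ell/2}\Big),
\qquad
\Omega_\ell=\min_{0\le k<\ell}\frac{\sum_{i>k}\lambda_i(G_T)}{\ell-k}.
\end{equation}
The second term can be much larger than the first. Yang et al.\ \cite{yang25,yang26} reduce it to $O(\sqrt{\Omega_\ell})$ for vector parameters by changing the algorithm. Their mirror descent bound for matrix parameters still contains $d\sqrt{\Omega_\ell}$.

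How much regret does a small sketch really cost? The answer depends on the geometry of the domain.
\begin{itemize}
\item In the setting of \eqref{eq:source}, \textbf{the additive term can be deleted} and the leading term reduced, with no change to the algorithm or its step size. The resulting bound is \textbf{exact, constant included, for every covariance and sketch size} (Sec.~\ref{sec:ada}). The additive terms for Sketchy Shampoo can be deleted as well (Sec.~\ref{sec:shampoo}).
\item For matrix parameters under an operator-norm constraint, a much smaller compensation \textbf{reduces the additive term from $d\sqrt{\Omega_\ell}$ to $\sqrt{d\ell\,\Omega_\ell}$} (Sec.~\ref{sec:op}). On a single spectrum, this can beat both the earlier sketched bound and the scalar step size bound by a factor of order $\sqrt{d/\ell}$ (Sec.~\ref{sec:examples}).
\item That term is \textbf{necessary for every positive spectrum}, for all methods that keep the gradient sum and at most $cd\ell$ other bits, whatever those bits encode (Sec.~\ref{sec:lower}).
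\end{itemize}

\section{Setting and Definitions}\label{sec:setting}

\paragraph{Regret and Geometry.}
In round $t$ of online convex optimization, the learner plays $x_t$ in a closed convex set $\K\subseteq\R^{d\times n}$, and then receives a subgradient $g_t\in\partial f_t(x_t)$ of a convex loss. Vectors are the case $n=1$. With $x^*\in\K$ minimizing the total loss, put
\[
\regret_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(x^*)\big),\qquad
G_t=\sum_{s\le t}g_sg_s^\top\in\R^{d\times d},\qquad
S_t=\sum_{s\le t}g_s .
\]
We write $\|\cdot\|_F$, $\|\cdot\|_\op$ and $\|\cdot\|_*$ for the Frobenius, operator and trace norms, and $\Bop=\{x:\|x\|_\op\le1\}$. For symmetric $H$, let $\|x\|_H^2=\tr(x^\top Hx)$, even if $H$ is indefinite. Eigenvalues $\lambda_i(H)$ are in decreasing order, and $\tr_\ell H$ is the sum of the first $\ell$. Inverses of singular matrices are pseudoinverses.

\paragraph{Sketching and the Water Level.}
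Fix $1\le\ell\le d$. The FD update \cite{liberty,ghashami} is given in Alg.~\ref{alg:fd}, where $(\cdot)_+$ replaces negative eigenvalues by zero. Its output has rank less than $\ell$ and is stored in factored form.

\begin{algorithm}[ht]
\caption{\texttt{FD-update}$(\bar G,M)$}\label{alg:fd}
\begin{algorithmic}[1]
\STATE Input: a sketch $\bar G\succeq0$ of rank less than $\ell$, and $M\succeq0$.
\STATE Set $A=\bar G+M$ and $\rho=\lambda_\ell(A)$.
\STATE Return $\big(\rho,\ (A-\rho I)_+\big)$.
\end{algorithmic}
\end{algorithm}

For $G\succeq0$ with eigenvalues $\lambda_i$, define $\Omega_\ell=\Omega_\ell(G)$ as in \eqref{eq:source}, and let
\[
\Phi_\ell(G)=\sum_{i=1}^{\ell}\sqrt{\max\{\lambda_i,\Omega_\ell\}} .
\]
Thus $\Phi_1(G)=\sqrt{\tr G}$ and $\Phi_d(G)=\tr G^{1/2}$. The next lemma identifies $\Omega_\ell$ as the level reached when the last $d-\ell$ eigenvalues are poured over the first $\ell$.

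\begin{lemma}\label{lem:water}
We have $\Omega_\ell\ge\lambda_\ell$ and
\begin{equation}\label{eq:water}
\sum_{i\le\ell}\max\{\lambda_i,\Omega_\ell\}=\tr G,\qquad
\sum_{i\le d}\min\{\lambda_i,\Omega_\ell\}=\ell\,\Omega_\ell .
\end{equation}
If $y_i\ge\lambda_i$ for $i\le\ell$ and $\sum_{i\le\ell}y_i\le\tr G$, then for every $\alpha\in(0,1]$,
\[
\sum_{i\le\ell}y_i^\alpha\le\sum_{i\le\ell}\max\{\lambda_i,\Omega_\ell\}^\alpha\le\tr G^\alpha .
\]
In particular $\Phi_\ell(G)\le\tr G^{1/2}$, and this inequality is strict if $G$ has rank greater than $\ell$.
\end{lemma}
\begin{proof}
See Sec.~\ref{pf:water}.
\end{proof}

\section{Related Work}

\subsection{Sketching-based Approaches}

\begin{table}[ht]
\caption{Regret bounds up to constants, with $G=G_T$. The last column counts the numbers kept for second moments. Earlier bounds stated in terms of the mass removed by FD are shown with its upper bound $\Omega_\ell$.}\label{tab}
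\centering\small
\begin{tabular}{lccc}
\toprule
Reference & Euclidean ball ($n=1$) & $\Bop$ ($n\ge d$) & Memory\\
\midrule
Scalar step size \cite{streeter} & $\sqrt{\tr G}$ & $\sqrt{d\tr G}$ & $1$\\
Unsketched \cite{duchi,xie,asgo} & $\tr G^{1/2}$ & $\tr G^{1/2}$ & $d^2$\\
Sketchy \cite{sketchy} & $\tr G^{1/2}+\sqrt{d(d-\ell)\Omega_\ell}$ & -- & $d\ell$\\
FTSL, S-ASGO \cite{yang25,yang26} & $\tr G^{1/2}+\sqrt{\Omega_\ell}$ & $\tr G^{1/2}+d\sqrt{\Omega_\ell}$ & $d\ell$\\
This paper & $\Phi_\ell(G)\le\tr G^{1/2}$ & $\tr G^{1/2}+\sqrt{d\ell\,\Omega_\ell}$ & $d\ell$\\
\bottomrule
\end{tabular}
\end{table}

FD was applied to the online Newton step by Luo et al.\ \cite{luo16}, and to AdaGrad by Wan and Zhang \cite{wan}. Returning the lost mass as a multiple of the identity goes back to \cite{luo19,chen}. Feinberg et al.\ \cite{sketchy} use this device to prove \eqref{eq:source}, and refine the factor $d$ to $\sqrt{d(d-\ell)}$.

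The closest later work is that of Yang et al.\ \cite{yang25,yang26} (Tbl.~\ref{tab}). They trace the factor $d$ to the Bregman term of mirror descent and avoid it with a dual averaging method, FTSL. Thm.~\ref{thm:ada} shows that the original algorithm already satisfies a smaller bound. Sketched MetaGrad \cite{metagrad} gives comparator-dependent guarantees of a different kind, which we do not study.

\subsection{Shampoo and Operator-Norm Geometry}

When only a Euclidean diameter is used, a scalar step size achieves $O(D\sqrt{\tr G_T})$ \cite{streeter}. No entry in the Euclidean column of Tbl.~\ref{tab}, ours included, improves on that. The advantage of a matrix preconditioner appears on $\Bop$. There the one-sided form \cite{xie,asgo} of Shampoo \cite{shampoo} has regret $O(\tr G_T^{1/2})$, which can be $\sqrt d$ times smaller than the scalar bound. Jiang et al.\ \cite{jiang} obtain this rate without quadratic projections.

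The sketched one-sided method S-ASGO \cite{yang26} has the mirror descent bound shown in the table. For its dual averaging form, the additive term is listed as $O(\sqrt{\Omega_\ell})$, with the size of the comparator absorbed in the constant. By Thm.~\ref{thm:lower}, that constant cannot be dimension-free on $\Bop$ when the sketch is kept to logarithmic precision.

\subsection{Memory Lower Bounds}

FD is space-optimal for approximating a covariance \cite{ghashami}. This does not give a lower bound on regret, because a learner need not approximate the covariance. Lower bounds for convex optimization such as \cite{marsden} charge for the entire state. They do not address accumulators that are smaller than the parameter itself, which is the regime that motivates \cite{sketchy}.

\section{Algorithms and Main Theorems}

Three ideas are used. First, because the compensated sketch has a flat tail, the operator norm of each increment of the preconditioner is at most the increase in its top $\ell$ eigenvalues. This removes the dimension from the Euclidean analysis. Second, a preconditioner need not dominate $G_t^{1/2}$: it is cheaper to pay for discarded mass when it is discarded. Third, gradients can be concentrated in hidden directions while their sum is an isotropic Gaussian at every time.

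\subsection{FD for AdaGrad}\label{sec:ada}

Here $n=1$, and the algorithm is that of \cite{sketchy}. Write $\rho_{1:t}=\sum_{s\le t}\rho_s$.

\begin{algorithm}[ht]
\caption{\texttt{S-AdaGrad} \cite{sketchy}}\label{alg:ada}
\begin{algorithmic}[1]
\STATE Input: $\eta>0$ and $x_1\in\K$. Set $\bar G_0=0$.
\FOR{$t=1,\dots,T$}
\STATE Play $x_t$, receive $g_t$, and set $(\rho_t,\bar G_t)=\texttt{FD-update}(\bar G_{t-1},g_tg_t^\top)$.
\STATE Set $\tilde G_t=\bar G_t+\rho_{1:t}I$ and $H_t=\tilde G_t^{1/2}$.
\STATE Choose $x_{t+1}\in\argmin_{x\in\K}\|x-x_t+\eta H_t^{-1}g_t\|_{H_t}^2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ada}
If $\|x_t-x^*\|_2\le D$ for all $t\le T$, then
\[
\regret_T(\texttt{S-AdaGrad})\le\Big(\frac{D^2}{2\eta}+\eta\Big)\Phi_\ell(G_T).
\]
For $\eta=D/\sqrt2$, the right side is $\sqrt2D\,\Phi_\ell(G_T)\le\sqrt2D\tr G_T^{1/2}$.
\end{theorem}
\begin{proof}
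See Sec.~\ref{pf:ada}.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $\K=\R^d$, $0<\eta\le D$ and $G\succeq0$. Over all horizons, convex losses and subgradients for which $G_T=G$ and $\max_t\|x_t-x^*\|_2\le D$,
\[
\sup\ \regret_T(\texttt{S-AdaGrad})=\Big(\frac{D^2}{2\eta}+\eta\Big)\Phi_\ell(G).
\]
\end{theorem}
\begin{proof}
See Sec.~\ref{pf:exact}.
\end{proof}

For $\ell=d$, Alg.~\ref{alg:ada} is full-matrix AdaGrad. Hence sketching strictly \emph{lowers} this worst case whenever $G$ has rank greater than $\ell$.

\subsection{FD for Shampoo}\label{sec:shampoo}

Let $\K=\R^{d\times n}$, $\ell\le\min\{d,n\}$ and $\varepsilon>0$. Put $L_t=\varepsilon I+\sum_{s\le t}g_sg_s^\top$ and $R_t=\varepsilon I+\sum_{s\le t}g_s^\top g_s$. The algorithm \texttt{S-Shampoo} \cite{sketchy} feeds $g_tg_t^\top$ and $g_t^\top g_t$ to two copies of Alg.~\ref{alg:fd}. It forms
\[
\tilde L_t=\bar L_t+(\varepsilon+\rho^L_{1:t})I,\qquad
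\tilde R_t=\bar R_t+(\varepsilon+\rho^R_{1:t})I,\qquad
x_{t+1}=x_t-\eta\tilde L_t^{-1/4}g_t\tilde R_t^{-1/4}.
\]
(We retain $\varepsilon$ in every round, as the analysis in \cite{sketchy} does.)

\begin{theorem}\label{thm:shampoo}
If every $g_t$ has rank at most $\kappa$, $\max_t\|x_t-x^*\|_F\le D$ and $\eta=D/\sqrt{2\kappa}$, then
\[
\regret_T(\texttt{S-Shampoo})\le\sqrt{2\kappa}\,D\,\tr(L_T^{1/4})\tr(R_T^{1/4}).
\]
\end{theorem}
\begin{proof}
See Sec.~\ref{pf:shampoo}.
\end{proof}

This is the bound of unsketched Shampoo \cite{shampoo}. In \cite{sketchy,yang25}, each of the two traces carries an additional sketching term.

\subsection{FD under an Operator-Norm Constraint}\label{sec:op}

Now let $\K\subset\R^{d\times n}$ be compact. Suppose that $D>0$ and $r\in[\ell,d]$ satisfy
\begin{equation}\label{eq:geom}
\|x-x'\|_\op\le D,\qquad\|x-x'\|_F^2\le rD^2\qquad\text{for all }x,x'\in\K .
\end{equation}
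The second condition follows from the first whenever $r\ge\min\{d,n\}$.

In this geometry, adding $hI$ to the preconditioner costs order $Drh$ in regret. Alg.~\ref{alg:spread} therefore divides the discarded \emph{trace} by $r$ before returning it. For $r=d$ this preserves the trace of $G_t$, as in probabilistic PCA \cite{ppca} and the natural gradient method of Povey et al.\ \cite{povey}. The tolerance $\gamma$ allows the state to be rounded, and $\gamma=0$ is exact arithmetic.

\begin{algorithm}[ht]
\caption{\texttt{Spread-AdaGrad}}\label{alg:spread}
\begin{algorithmic}[1]
\STATE Input: $D$, $r$, $\gamma\ge0$ and $x_1\in\K$. Set $\bar G_0=0$ and $q_0=0$.
\FOR{$t=1,\dots,T$}
\STATE Play $x_t$, receive $g_t$, and set $(\rho_t,\hat G_t)=\texttt{FD-update}(\bar G_{t-1},g_tg_t^\top)$.
\STATE Compute the discarded trace $\mu_t=\tr(\bar G_{t-1}+g_tg_t^\top-\hat G_t)$.
\STATE Store $\bar G_t\succeq0$ of rank less than $\ell$ with $\|\bar G_t-\hat G_t\|_\op\le\gamma$.
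\STATE Store $q_t$ with $0\le q_t-q_{t-1}-\mu_t/r\le\gamma$, and let $H_t=(\bar G_t+q_tI)^{1/2}$.
\STATE Choose $x_{t+1}\in\argmin_{x\in\K}\ \ip{S_t,x}+\frac1{2D}\|x-x_1\|_{H_t}^2$, with a fixed rule for ties.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:op}
Under \eqref{eq:geom}, with $\lambda_i=\lambda_i(G_T)$ and $\Omega_\ell=\Omega_\ell(G_T)$,
\[
\regret_T(\texttt{Spread-AdaGrad})\le D\Big(2\sum_{i<\ell}\sqrt{\lambda_i}+\frac92\sqrt{r\ell\,\Omega_\ell}+11\,d^{3/2}T\sqrt\gamma\Big).
\]
\end{theorem}
\begin{proof}
See Sec.~\ref{pf:op}.
\end{proof}

Take $\gamma=0$. Since $\ell\,\Omega_\ell\le\tr G_T$, the bound is always $O(D\sqrt{r\tr G_T})$, the scalar rate. The proof also shows that $\sqrt{r\ell\,\Omega_\ell}$ may be replaced by $d\sqrt{\rho_{1:T}}$. So, up to a constant, the guarantee is never worse than the mirror descent bound of \cite{yang26}, even in its run-dependent form.

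\subsection{A Matching Lower Bound}\label{sec:lower}

Let $\K=\Bop$ with $d\le n$, and let the losses be linear, $f_t(x)=\ip{g_t,x}$. The whole of $G_t$ now fits in a buffer the size of the parameter. A lower bound on accumulators must therefore specify what the main buffer holds. We let it hold the gradient sum, as in dual averaging, and make no other restriction.

\begin{definition}\label{def:model}
A \emph{$B$-bit method} plays $x_t=\pi_t(S_{t-1},\sigma_{t-1},\omega)\in\K$. Here $\omega$ is a random seed independent of the losses, $\sigma_{t-1}\in\{0,1\}^B$ is any measurable function of $(g_1,\dots,g_{t-1},\omega)$, and the $\pi_t$ are arbitrary measurable maps.
\end{definition}

For $\Lambda=\diag(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d>0$, let $\mathcal S_T(\Lambda)$ be the set of sequences $g_1,\dots,g_T$ such that $\lambda_i(G_T)\le\lambda_i$ for all $i$. The method may know $\Lambda$ and $T$.

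\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For all $\ell\le d\le n$ and all $\Lambda$, there is $T_0\ge d$, bounded by a polynomial in $d$ and $\lambda_1/\lambda_d$, such that for $T\ge T_0$ and $B\le cd\ell$, every $B$-bit method has
\[
\E_\omega\,\regret_T\ge\frac18\sqrt{d\ell\,\Omega_\ell(\Lambda)}
\]
on some fixed sequence in $\mathcal S_T(\Lambda)$.
\end{theorem}
\begin{proof}
See Sec.~\ref{pf:lower}.
\end{proof}

\begin{corollary}\label{cor}
Let $\ell\le d\le n$ and $T\ge T_0$, and put
\[
\Psi_\ell=\tr\Lambda^{1/2}+\sqrt{d\ell\,\Omega_\ell(\Lambda)} .
\]
Every method with at most $cd\ell$ bits has worst-case expected regret at least $\Psi_\ell/9$ on $\mathcal S_T(\Lambda)$. Alg.~\ref{alg:spread} has regret at most $9\Psi_\ell$ on $\mathcal S_T(\Lambda)$, while keeping only $S_t$ and $O(d\ell\log(dT))$ bits between rounds.
\end{corollary}
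\begin{proof}
See Sec.~\ref{pf:cor}.
\end{proof}

\section{Examples}\label{sec:examples}

\paragraph{A flat spectrum.}
Let $n=1$, $D=1$ and $G_T=I$, so that $\Omega_\ell=d/\ell$. The bound \eqref{eq:source} has order $d^{3/2}/\sqrt\ell$, and the FTSL bound has order $d$. The worst-case regret of \texttt{S-AdaGrad} with $\eta=1/\sqrt2$ is exactly $\sqrt{2d\ell}$.

\paragraph{A two-level spectrum.}
On $\Bop$, let $\ell$ be even and $2\ell\le d\le n$. Suppose $G_T$ has $\ell/2$ eigenvalues equal to $d/\ell$, then $\ell$ equal to $1$, and the rest equal to $1/d$. Then $1\le\Omega_\ell\le3$. The scalar bound and the S-ASGO bound in Tbl.~\ref{tab} both have order $d$. Thm.~\ref{thm:op} gives $O(\sqrt{d\ell})$, which is the order of the unsketched bound.

\paragraph{Power-law decay.}
On $\Bop$, let $\lambda_i=i^{-a}$ for a fixed $a>2$. Then $\tr\Lambda^{1/2}=\Theta(1)$ and $\Omega_\ell=\Theta(\ell^{-a})$. The penalty $d\sqrt{\Omega_\ell}$ falls to the unsketched rate at $\ell\asymp d^{2/a}$. By Cor.~\ref{cor}, $\ell\asymp d^{1/(a-1)}$ suffices, and $\Omega(d^{1+1/(a-1)})$ bits are necessary in the model of Def.~\ref{def:model}.

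\section{Discussion}

The analysis of \cite{sketchy} rests on the domination $\tilde G_t\succeq G_t$. In Euclidean geometry this domination costs nothing. In operator-norm geometry it is the source of the loss: if $H^2\succeq G$ and $H^2$ is a multiple of the identity plus a positive semidefinite matrix of rank less than $\ell$, then $\tr H\ge d\sqrt{\lambda_\ell(G)}$. Alg.~\ref{alg:spread} does better by giving up both domination and monotonicity.

The two optimality statements have different scopes. Thm.~\ref{thm:exact} is exact, but it concerns one algorithm. Thm.~\ref{thm:lower} covers arbitrary summaries of the past, but only next to the gradient sum. It does not cover methods that carry a different parameter-sized buffer, such as a mirror descent iterate or momentum, unless that buffer is counted in $B$. Temporary storage within a round is not counted. The results are theoretical, and we have not tested Alg.~\ref{alg:spread} in training.

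\section{Conclusion}

The penalty $d\sqrt{\Omega_\ell}$ in the guarantee for Sketchy should be replaced by zero under a Euclidean constraint, and by $\sqrt{d\ell\,\Omega_\ell}$ under an operator-norm constraint. We leave open whether the logarithmic gap in bits can be closed, and whether the lower bound extends to mirror descent with preconditioners described by $B$ bits.

\begin{thebibliography}{99}\small
\bibitem{sketchy} V. Feinberg, X. Chen, Y. J. Sun, R. Anil, E. Hazan. Sketchy: Memory-efficient adaptive regularization with Frequent Directions. NeurIPS, 2023. arXiv:2302.03764.
\bibitem{duchi} J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.
\bibitem{yang25} S. Yang, Y. Wan, P. Li, Y. Wang, X. Zhang, Z. Wei, L. Zhang. Dimension-free adaptive subgradient methods with frequent directions. ICML, 2025.
\bibitem{yang26} S. Yang, Y. Wan, Y. Wang, L. Zhang. Efficient preconditioned optimization methods with frequent directions. arXiv:2610.16792, 2026.
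\bibitem{liberty} E. Liberty. Simple and deterministic matrix sketching. KDD, 2013.
\bibitem{ghashami} M. Ghashami, E. Liberty, J. M. Phillips, D. P. Woodruff. Frequent Directions: Simple and deterministic matrix sketching. SIAM J. Comput., 2016.
\bibitem{streeter} M. Streeter, H. B. McMahan. Less regret via online conditioning. arXiv:1002.4862, 2010.
\bibitem{xie} S. Xie, T. Wang, S. Reddi, S. Kumar, Z. Li. Structured preconditioners in adaptive optimization: A unified analysis. ICML, 2025.
\bibitem{asgo} K. An et al. ASGO: Adaptive structured gradient optimization. 2025.
\bibitem{luo16} H. Luo, A. Agarwal, N. Cesa-Bianchi, J. Langford. Efficient second order online learning by sketching. NeurIPS, 2016.
\bibitem{wan} Y. Wan, L. Zhang. Efficient adaptive online learning via frequent directions. IEEE TPAMI, 2022.
\bibitem{luo19} L. Luo, C. Chen, Z. Zhang, W.-J. Li, T. Zhang. Robust frequent directions with application in online learning. JMLR, 2019.
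\bibitem{chen} C. Chen, L. Luo, W. Zhang, Y. Yu, Y. Lian. Efficient and robust high-dimensional linear contextual bandits. IJCAI, 2020.
\bibitem{metagrad} T. van Erven, W. M. Koolen, D. van der Hoeven. MetaGrad: Adaptation using multiple learning rates in online learning. JMLR, 2021.
\bibitem{shampoo} V. Gupta, T. Koren, Y. Singer. Shampoo: Preconditioned stochastic tensor optimization. ICML, 2018.
\bibitem{jiang} R. Jiang, Z. Mhammedi, M. Mohri, A. Mokhtari. Adaptive matrix online learning through smoothing with guarantees for nonsmooth nonconvex optimization. arXiv:2602.08232, 2026.
\bibitem{marsden} A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.
\bibitem{ppca} M. E. Tipping, C. M. Bishop. Probabilistic principal component analysis. J. R. Stat. Soc. B, 1999.
\bibitem{povey} D. Povey, X. Zhang, S. Khudanpur. Parallel training of DNNs with natural gradient and parameter averaging. arXiv:1410.7455, 2014.
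\bibitem{desai} A. Desai, M. Ghashami, J. M. Phillips. Improved practical matrix sketching with guarantees. IEEE TKDE, 2016.
\bibitem{orabona} F. Orabona, D. P\'al. Scale-free online learning. Theoret. Comput. Sci., 2018.
\bibitem{meckes} E. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{gyongy} I. Gy\"ongy. Mimicking the one-dimensional marginal distributions of processes having an It\^o differential. Probab. Theory Related Fields, 1986.
\end{thebibliography}

\appendix
\section{Proof details}

\paragraph{Notation.}
Let $\Pi_V$ be the orthogonal projection onto a subspace $V$. We use Ky Fan's principle $\tr_\ell H=\max_{\dim V=\ell}\tr(\Pi_VH)$. We also use that $0\preceq P\preceq Q$ implies $\lambda_i(P)\le\lambda_i(Q)$ for all $i$, and $P^\alpha\preceq Q^\alpha$ for $\alpha\in(0,1]$.

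\subsection{Proof of Lemma~\ref{lem:water}}\label{pf:water}
\begin{proof}
Write $\Omega=\Omega_\ell$. For $k<\ell$ we have $\sum_{i>k}\lambda_i\ge(\ell-k)\lambda_\ell$, so $\Omega\ge\lambda_\ell$. Put $w_i=\max\{\lambda_i,\Omega\}$. Then
\[
\sum_{i\le\ell}w_i=\max_{0\le k<\ell}\Big(\sum_{i\le k}\lambda_i+(\ell-k)\Omega\Big)=\tr G,
\]
where the last step is the definition of $\Omega$. The second identity in \eqref{eq:water} follows from $\min\{a,b\}=a+b-\max\{a,b\}$ and from $\lambda_i\le\Omega$ for $i>\ell$.

If $\Omega=0$, then $G$ has rank less than $\ell$ and $y_i=\lambda_i=w_i$, so there is nothing more to prove. Let $\Omega>0$. Whenever $w_i>\Omega$ we have $y_i\ge w_i$. Concavity therefore gives
\[
\sum_{i\le\ell}(y_i^\alpha-w_i^\alpha)\le\alpha\sum_{i\le\ell}w_i^{\alpha-1}(y_i-w_i)\le\alpha\Omega^{\alpha-1}\sum_{i\le\ell}(y_i-w_i)\le0 .
\]
Let $k<\ell$ be the number of eigenvalues exceeding $\Omega$. By \eqref{eq:water}, $\sum_{i>k}\lambda_i=(\ell-k)\Omega$. Hence
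\[
\sum_{i>k}\lambda_i^\alpha\ge\Omega^{\alpha-1}\sum_{i>k}\lambda_i=(\ell-k)\Omega^\alpha,
\]
which is the second inequality. For $\alpha=1/2$, equality forces every $\lambda_i$ with $i>k$ to be $0$ or $\Omega$, and then $G$ has rank $\ell$.
\end{proof}

\subsection{Proof details for Sections~\ref{sec:ada} and~\ref{sec:shampoo}}

Part (b) of the next lemma is the step that removes the dimension. The trace bound in part (a) is the invariant behind compensative FD \cite{desai}, and the domination in part (a) appears in \cite{chen,sketchy}.

\begin{lemma}\label{lem:flat}
Run Alg.~\ref{alg:fd} from $\bar G_0=0$ on matrices $M_t\succeq0$. Put $G_t=\sum_{s\le t}M_s$ and $\tilde G_t=\bar G_t+\rho_{1:t}I$. Fix $\alpha\in(0,1]$ and let $\phi_t=\tr_\ell\tilde G_t^\alpha$. Then:
\begin{enumerate}
\item[(a)] $\tilde G_t\succeq\tilde G_{t-1}+M_t$, $\ \tilde G_t\succeq G_t$, and $\tr_\ell\tilde G_t\le\tr G_t$;
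\item[(b)] $0\preceq\tilde G_t^\alpha-\tilde G_{t-1}^\alpha\preceq(\phi_t-\phi_{t-1})I$;
\item[(c)] $\phi_t\le\tr G_t^\alpha$, and $\phi_t\le\Phi_\ell(G_t)$ if $\alpha=1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The matrix $\tilde G_t$ is obtained from $\tilde G_{t-1}+M_t$ by keeping its eigenvectors and raising every eigenvalue after the $\ell$-th to the $\ell$-th. So $\tilde G_t\succeq\tilde G_{t-1}+M_t$, and
\[
\tr_\ell\tilde G_t=\tr_\ell(\tilde G_{t-1}+M_t)\le\tr_\ell\tilde G_{t-1}+\tr M_t .
\]
Induction gives (a). Part (c) follows from (a) and Lemma~\ref{lem:water} with $y_i=\lambda_i(\tilde G_t)$.

For (b), put $P=\tilde G_{t-1}^\alpha$ and $Q=\tilde G_t^\alpha\succeq P$. Given a unit vector $v$, choose an $\ell$-dimensional subspace $V$ containing $v$ and the range of $\bar G_{t-1}$. This is possible because that range has dimension less than $\ell$. Now $P$ is a multiple of $I$ plus a positive semidefinite matrix supported in $V$, so $\tr(\Pi_VP)=\phi_{t-1}$. Therefore
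\[
v^\top(Q-P)v\le\tr\big(\Pi_V(Q-P)\big)\le\phi_t-\phi_{t-1}.\qedhere
\]
\end{proof}

The next two lemmas are standard \cite{duchi}. We prove them to cover singular matrices.

\begin{lemma}\label{lem:grad}
Let $A\succeq0$, $g\in\R^{d\times n}$ and $H=(A+gg^\top)^{1/2}$. Then the columns of $g$ lie in the range of $H$, and $\|g\|_{H^{-1}}^2\le2\tr(H-A^{1/2})$.
\end{lemma}
\begin{proof}
The range of $H$ contains those of $A$ and $g$, so we may restrict to it. With $E=H-A^{1/2}$ we have $gg^\top=HE+EH-E^2$. Thus $\tr(H^{-1}gg^\top)=2\tr E-\tr(EH^{-1}E)\le2\tr E$.
\end{proof}

\begin{lemma}\label{lem:omd}
Apply the update in line 5 of Alg.~\ref{alg:ada} with any matrices $H_t\succeq0$ such that $g_t$ lies in the range of $H_t$. With $H_0=0$,
\[
\regret_T\le\frac1{2\eta}\sum_{t=1}^T\|x_t-x^*\|^2_{H_t-H_{t-1}}+\frac\eta2\sum_{t=1}^T\|g_t\|^2_{H_t^{-1}} .
\]
\end{lemma}
\begin{proof}
First-order optimality of the projection gives
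\[
\|x_{t+1}-x^*\|_{H_t}^2\le\|x_t-\eta H_t^{-1}g_t-x^*\|_{H_t}^2
=\|x_t-x^*\|_{H_t}^2-2\eta\ip{g_t,x_t-x^*}+\eta^2\|g_t\|_{H_t^{-1}}^2 .
\]
Rearrange, sum over $t$, and use convexity of the losses.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:ada}}\label{pf:ada}
\begin{proof}
Let $\phi_t=\tr_\ell H_t$. Choose an $\ell$-dimensional subspace $V$ containing $g_t$ and the range of $\bar G_{t-1}$. The matrix $\bar G_{t-1}+g_tg_t^\top$ is supported in $V$, and $\rho_t$ is its smallest eigenvalue there. Hence, as observed in \cite{sketchy},
\begin{equation}\label{eq:step}
\bar G_t=\bar G_{t-1}+g_tg_t^\top-\rho_t\Pi_V,\qquad
\tilde G_t=\tilde G_{t-1}+g_tg_t^\top+\rho_t(I-\Pi_V).
\end{equation}
Both $\bar G_{t-1}$ and $\bar G_t$ are supported in $V$. So $V$ is invariant under $H_{t-1}$ and $H_t$, and their traces on $V$ are $\phi_{t-1}$ and $\phi_t$. On $V$, the update of $\tilde G$ is exactly the addition of $g_tg_t^\top$. Lemma~\ref{lem:grad}, applied on $V$, gives $\|g_t\|^2_{H_t^{-1}}\le2(\phi_t-\phi_{t-1})$.

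By Lemma~\ref{lem:flat}(b), $\|x_t-x^*\|^2_{H_t-H_{t-1}}\le D^2(\phi_t-\phi_{t-1})$. Both sums in Lemma~\ref{lem:omd} now telescope, and $\regret_T\le(D^2/(2\eta)+\eta)\phi_T$. Lemma~\ref{lem:flat}(c) and Lemma~\ref{lem:water} complete the proof.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:exact}}\label{pf:exact}

We begin in one dimension.

\begin{lemma}\label{lem:oned}
Let $0<\eta\le D$, $p\ge0$ and $w,\epsilon>0$. Consider the recursion $v_t=v_{t-1}+g_t^2$, $x_{t+1}=x_t-\eta g_t/\sqrt{v_t}$, with $v_0=p$ and $x_1=0$. There is a finite sequence with $\sum_tg_t^2=w$ for which the iterates stay in $[0,D]$, end at $0$, and satisfy
\[
\sum_tg_tx_t\ge\Big(\frac{D^2}{2\eta}+\eta\Big)\big(\sqrt{p+w}-\sqrt p\big)-\epsilon .
\]
\end{lemma}
\begin{proof}
When $v>0$, a step of any length $\delta<\eta$ in either direction can be produced by a suitable gradient. It multiplies $v$ by $(1-\delta^2/\eta^2)^{-1}$.

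Take $N$ large. If $p=0$, start with the gradient $-\sqrt w/N$, which moves $x$ to $\eta$ and sets $v=w/N^2$. In either case, move to $D$ in $N$ equal steps. Then go back and forth $J$ times between $D$ and $D-\delta$, and finally return from $D$ to $0$ in $N$ equal steps. Each of the two long trips multiplies $v$ by $1+O(1/N)$. For large $N$ we can therefore choose $J$, and then $\delta\in(0,1/N]$, so that the final value of $v$ is exactly $p+w$. During the oscillation, $\sqrt v$ increases by $\sqrt{p+w}-\sqrt p-o(1)$ as $N\to\infty$.

We have $g_tx_t=\frac{\sqrt{v_t}}{2\eta}(x_t^2-x_{t+1}^2)+\frac{\eta g_t^2}{2\sqrt{v_t}}$. The path starts and ends at $0$, so summation by parts gives
\[
\sum_tg_tx_t=\sum_t\big(\sqrt{v_t}-\sqrt{v_{t-1}}\big)\Big[\frac{x_t^2}{2\eta}+\frac\eta2\Big(1+\sqrt{v_{t-1}/v_t}\Big)\Big].
\]
Every term is nonnegative. During the oscillation, the bracket tends to $D^2/(2\eta)+\eta$ uniformly as $N\to\infty$.
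\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The upper bound is Thm.~\ref{thm:ada}. For the lower bound, translate and rotate so that $x_1=0$ and $G=\diag(\lambda_i)$. Write $\Omega=\Omega_\ell(G)$. All gradients will lie along coordinate axes, so all sketches are diagonal.

Call a run of gradients along $e_i$ with total squared length $w$ a \emph{phase} $(i,w)$. Throughout a phase, \eqref{eq:step} holds with one fixed coordinate subspace $V\ni e_i$. On $V$, only the entry $\tilde G_{ii}$ changes, and it grows by $\|g_t\|_2^2$ in each round. On $V^\perp$, the matrix $\tilde G$ is the identity times its smallest eigenvalue on $V$. This has three consequences. The phase changes the sketch just as a single insertion of $we_ie_i^\top$ would. Coordinate $i$ follows the recursion of Lemma~\ref{lem:oned}, with $p$ the initial value of $\tilde G_{ii}$, while the other coordinates do not move. Finally, $\phi=\tr_\ell\tilde G^{1/2}$ increases by $\sqrt{p+w}-\sqrt p$.

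Use linear losses, with the gradients of Lemma~\ref{lem:oned} in each phase. For any finite list of phases, the iterates have norm at most $D$ and end at $0$. The total loss is at least $(D^2/(2\eta)+\eta)\phi_T$, up to an arbitrarily small error.

It remains to choose the phases. If $\Omega>0$, the vector with entries $\min\{1,\lambda_i/\Omega\}$ lies in $[0,1]^d$ and has sum $\ell$, by \eqref{eq:water}. It is therefore a convex combination $\sum_jp_j\mathbf 1_{I_j}$ of indicators of $\ell$-element sets, with $p_j>0$. For each $j$ in turn, run the phases $(i,p_j\Omega)$ for $i\in I_j$. Each such group starts and ends with an empty sketch, and adds $p_j\Omega$ to $\rho_{1:t}$. If $\Omega=0$, skip this stage. Then run the phase $(i,\lambda_i-\Omega)$ for each of the fewer than $\ell$ indices with $\lambda_i>\Omega$. At the end,
\[
G_T=G,\qquad\tilde G_T=\diag(\max\{\lambda_i,\Omega\}),\qquad\phi_T=\Phi_\ell(G).
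\]
Append one round with loss $L\|x\|_2$, where $L>\|S_T\|_2$, and report the subgradient $0$ at the current point $0$. The covariance and the learner's loss are unchanged. The total loss now has the unique minimizer $x^*=0$, where it equals $0$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:shampoo}}\label{pf:shampoo}
\begin{proof}
Let $\mathbf g_t$ be the row-major vectorization of $g_t$. The update is that of Lemma~\ref{lem:omd} with $H_t=\tilde L_t^{1/4}\otimes\tilde R_t^{1/4}$. Inserting $\varepsilon I$ into an empty sketch leaves it empty and gives $\rho=\varepsilon$. So Lemma~\ref{lem:flat} applies to both streams, with $\varepsilon I$ prepended and $\alpha=1/4$.

Put $a_t=\tr_\ell\tilde L_t^{1/4}$, $b_t=\tr_\ell\tilde R_t^{1/4}$ and $\Theta=\tr(L_T^{1/4})\tr(R_T^{1/4})$. Then $H_1\preceq a_1b_1I$, and for $t\ge2$,
\begin{align*}
H_t-H_{t-1}&=(\tilde L_t^{1/4}-\tilde L_{t-1}^{1/4})\otimes\tilde R_t^{1/4}+\tilde L_{t-1}^{1/4}\otimes(\tilde R_t^{1/4}-\tilde R_{t-1}^{1/4})\\
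&\preceq\big((a_t-a_{t-1})b_t+a_{t-1}(b_t-b_{t-1})\big)I=(a_tb_t-a_{t-1}b_{t-1})I .
\end{align*}
The first sum in Lemma~\ref{lem:omd} is thus at most $D^2a_Tb_T\le D^2\Theta$.

Lemma 8 of \cite{shampoo} states that $\varepsilon I+\kappa^{-1}\sum_{s\le t}\mathbf g_s\mathbf g_s^\top\preceq L_t^{1/2}\otimes R_t^{1/2}$ when each $g_s$ has rank at most $\kappa$. Hence
\[
J_t:=\Big(\kappa\varepsilon I+\sum_{s\le t}\mathbf g_s\mathbf g_s^\top\Big)^{1/2}\preceq\sqrt\kappa\,L_t^{1/4}\otimes R_t^{1/4}\preceq\sqrt\kappa\,H_t .
\]
By Lemma~\ref{lem:grad}, the second sum is at most $\sqrt\kappa\sum_t\|\mathbf g_t\|^2_{J_t^{-1}}\le2\sqrt\kappa\tr J_T\le2\kappa\Theta$. The regret is at most $(D^2/(2\eta)+\eta\kappa)\Theta=\sqrt{2\kappa}D\Theta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:op}}\label{pf:op}
\begin{proof}
Translate so that $x_1=0$. By \eqref{eq:geom}, every $y\in\K-\K$ satisfies
\begin{equation}\label{eq:pay}
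\|y\|^2_{P+hI}\le D^2(\tr P+rh)\qquad\text{for }P\succeq0,\ h\ge0 .
\end{equation}
Put $h_t=\sqrt{q_t}$, $\delta_t=h_t-h_{t-1}$ and $A_t=\bar G_{t-1}+g_tg_t^\top$. We pass from $H_{t-1}$ to $H_t$ through the three matrices
\[
H_t'=(\bar G_{t-1}+q_tI)^{1/2},\qquad H_t^\circ=(A_t+q_tI)^{1/2},\qquad\hat H_t=(\hat G_t+q_tI)^{1/2}.
\]
They satisfy
\begin{equation}\label{eq:order}
H_{t-1}\preceq H_t'\preceq H_{t-1}+\delta_tI,\qquad H_t'\preceq H_t^\circ,\qquad\hat H_t\preceq H_t^\circ,\qquad\hat H_t\preceq H_t+\sqrt\gamma\,I .
\end{equation}
The last relation follows from $\hat H_t^2\preceq H_t^2+\gamma I$. Define
\[
a_t=\tr(H_t^\circ-H_t'),\qquad b_t=\tr(H_t^\circ-\hat H_t),\qquad\tau=\tr\bar G_T^{1/2}.
\]

\emph{Step 1: the cost of inserting and discarding.}
The matrices $A_t$ and $\hat G_t$ commute, and $z\mapsto\sqrt{z+q_t}$ has slope at most $1/(2h_t)$ on $z\ge0$. So
\begin{equation}\label{eq:b}
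b_t\le\frac{\mu_t}{2h_t}\le\frac{r(h_t^2-h_{t-1}^2)}{2h_t}\le r\delta_t .
\end{equation}
If $h_t=0$, then $\mu_t=b_t=0$ and the conclusion still holds. All eigenvalues of $H_t$ and $H_t'$ after the $\ell$-th equal $h_t$. Therefore
\[
a_t\le b_t+d\sqrt\gamma+\tr(H_t-H_t')\le r\delta_t+d\sqrt\gamma+\tr_\ell H_t-\tr_\ell H_{t-1}.
\]
Since $H_T\preceq\bar G_T^{1/2}+h_TI$ and $\ell\le r$, summing gives
\begin{equation}\label{eq:a}
\sum_ta_t\le\tau+2rh_T+dT\sqrt\gamma .
\end{equation}

\emph{Step 2: regret.}
We follow the usual analysis of dual averaging with a changing regularizer (see, e.g., \cite{orabona}). Let $F_t(x)=\ip{S_t,x}+\frac1{2D}\|x\|^2_{H_t}$, so that $F_0=0$, and put $y_t=x_t-x_{t+1}$. Since $x_t$ minimizes $F_{t-1}$ on $\K$,
\[
F_{t-1}(x_{t+1})\ge F_{t-1}(x_t)+\frac1{2D}\|y_t\|^2_{H_{t-1}} .
\]
Expanding $F_t(x_{t+1})-F_{t-1}(x_{t+1})$, we obtain
\[
\ip{g_t,x_t}\le F_t(x_{t+1})-F_{t-1}(x_t)+\ip{g_t,y_t}-\frac1{2D}\|y_t\|^2_{H_{t-1}}+\frac1{2D}\|x_{t+1}\|^2_{H_{t-1}-H_t}.
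\]
Young's inequality and Lemma~\ref{lem:grad}, applied to $\bar G_{t-1}+q_tI$, give $\ip{g_t,y_t}\le Da_t+\frac1{2D}\|y_t\|^2_{H_t^\circ}$. By \eqref{eq:order},
\[
H_t^\circ-H_{t-1}\preceq(H_t^\circ-H_t')+\delta_tI,\qquad
H_{t-1}-H_t\preceq(H_t^\circ-\hat H_t)+\sqrt\gamma\,I .
\]
Applying \eqref{eq:pay} to $y_t$ and $x_{t+1}$, and then \eqref{eq:b}, yields
\[
\ip{g_t,x_t}\le F_t(x_{t+1})-F_{t-1}(x_t)+D\Big(\frac32a_t+r\delta_t+\frac d2\sqrt\gamma\Big).
\]
Also $F_T(x_{T+1})\le F_T(x^*)\le\ip{S_T,x^*}+\frac D2(\tau+rh_T)$. Summing over $t$ and using \eqref{eq:a},
\begin{equation}\label{eq:reg}
\regret_T\le D\Big(2\tau+\frac92\,rh_T+2dT\sqrt\gamma\Big).
\end{equation}

\emph{Step 3: the discarded trace.}
This step is the standard FD argument \cite{ghashami}. The eigenvalues of $A_t-\hat G_t$ are $\min\{\lambda_i(A_t),\rho_t\}$, so $\ell\rho_t\le\mu_t\le d\rho_t$. Put $\Delta=\sum_t(A_t-\hat G_t)$ and $\mu=\tr\Delta=\sum_t\mu_t$. Then
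\[
0\preceq\Delta\preceq\frac\mu\ell I,\qquad
\bar G_T+\Delta=G_T+\sum_t(\bar G_t-\hat G_t)\preceq G_T+T\gamma I .
\]
In particular $\tau\le\sum_{i<\ell}\sqrt{\lambda_i}+d\sqrt{T\gamma}$. For $k<\ell$, bound the first $k$ eigenvalues of $\Delta$ by $\mu/\ell$ and the others by $\lambda_i+T\gamma$. This gives $(1-k/\ell)\mu\le\sum_{i>k}\lambda_i+dT\gamma$, and hence $\mu\le\ell\,\Omega_\ell+\ell dT\gamma$. Consequently
\[
(rh_T)^2\le r\mu+r^2T\gamma\le r\ell\,\Omega_\ell+2d^3T\gamma .
\]
Substitute these bounds into \eqref{eq:reg} and use $2+\frac92\sqrt2+2\le11$. When $\gamma=0$ we also have $rh_T=\sqrt{r\mu}\le d\sqrt{\rho_{1:T}}$, as claimed after the theorem.
\end{proof}

\subsection{Proof details for Section~\ref{sec:lower}}

We use two published facts.

\begin{fact}[{Gromov--Milman; see \cite[Ch.~5]{meckes}}]\label{fact:haar}
There is an absolute constant $c_1>0$ with the following property. If $U$ is uniform on $SO(d)$ and $F$ is $L$-Lipschitz in the Frobenius norm, then $\Pr(|F(U)-\E F(U)|\ge u)\le2e^{-c_1du^2/L^2}$ for all $u\ge0$. By the subgaussian maximal inequality, any $2^B$ such functions with mean zero satisfy $\E\max_jF_j(U)\le KL\sqrt{B/d}$, where $K$ is an absolute constant.
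\end{fact}

\begin{fact}[{\cite[Thm.~7.3.1]{vershynin}}]\label{fact:gauss}
A $d\times n$ matrix $Z$ of independent $N(0,1)$ entries satisfies $\E\|Z\|_\op\le\sqrt d+\sqrt n$.
\end{fact}

\subsubsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

The adversary places its noise in randomly rotated directions. It adds a small drift that keeps the gradient sum isotropic, so that the sum alone reveals nothing about the rotation. Processes with different dynamics and the same one-time marginals are classical \cite{gyongy}. The one used here is a rescaled stationary autoregression.

\begin{proof}
\emph{Step 1: the gradients.}
Write $\Omega=\Omega_\ell(\Lambda)$ and $\Lambda'=\diag(\min\{\lambda_i,\Omega\})$. Draw $U$ uniformly from $SO(d)$, and set
\[
\Sigma_0=\frac d{\ell\Omega}\Lambda',\qquad\Sigma=U\Sigma_0U^\top .
\]
By \eqref{eq:water}, $\tr\Sigma=d$. Also $\|\Sigma\|_\op\le d/\ell$, $\|\Sigma\|_F^2\le d^2/\ell$ and $\E\Sigma=I$. Put
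\[
\theta=\frac{\lambda_d}{10^5d^3\Omega},\qquad
T_0=1+\lceil\theta^{-1}\ln(1/\theta)\rceil,\qquad
s^2=\frac{\ell\Omega}{8nd},\qquad
R=sd\sqrt n=\sqrt{d\ell\Omega/8}.
\]
Since $\lambda_d\le\Omega\le d\lambda_1$, we have $\theta\le10^{-5}/d^3$, and $T_0$ is as described in the theorem. Appending zero gradients changes neither regret nor covariance, so assume $T=T_0$. Let $s_t=s(1-\theta)^{T-t}$. Then
\begin{equation}\label{eq:sums}
s_1\le\theta s,\qquad\theta\sum_ts_t\le s,\qquad\theta\sum_ts_t^2\le\frac23s^2,\qquad\theta\sum_ts_t^4\le s^4 .
\end{equation}

Let $Z_1,\Xi_2,\dots,\Xi_T$ be standard Gaussian $d\times n$ matrices, independent of each other and of $(U,\omega)$. Put $\Gamma=2\Sigma-\theta\Sigma^2$, so that $0\preceq\Gamma\preceq2\Sigma$. Define
\[
Z_t=(I-\theta\Sigma)Z_{t-1}+\sqrt\theta\,\Gamma^{1/2}\Xi_t\qquad(t\ge2).
\]
Because $(I-\theta\Sigma)^2+\theta\Gamma=I$, each $Z_t$ is standard Gaussian conditionally on $U$. Hence, \emph{for each fixed $t$, the rotation $U$ is independent of $(Z_t,\omega)$.}

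Choose the gradients so that $S_t=s_tZ_t$ for $t\ge1$. Since $s_{t-1}=(1-\theta)s_t$, we can write $g_t=u_t+w_t$, where $u_1=s_1Z_1$, $w_1=0$, and
\[
u_t=\theta s_t(I-\Sigma)Z_{t-1},\qquad w_t=\sqrt\theta\,s_t\Gamma^{1/2}\Xi_t\qquad(t\ge2).
\]
The sequence does not depend on the learner. As $\|I-\Sigma\|_F^2=\|\Sigma\|_F^2-d\le d^2$,
\begin{equation}\label{eq:drift}
\E\|u_1\|_F^2\le\theta^2s^2nd,\qquad\E\|u_t\|_F^2\le\theta^2s_t^2nd^2\quad(t\ge2).
\end{equation}
On $\Bop$ we have $\regret_T=\sum_t\ip{g_t,x_t}+s\|Z_T\|_*$.

\emph{Step 2: the comparator gains a constant fraction of $R$.}
A standard Gaussian matrix has $\E\|Z\|_F^2=dn$ and $\E\tr\big((ZZ^\top)^2\big)=dn(d+n+1)$. H\"older's inequality, applied to the singular values, gives
\[
\E\|Z\|_*\ge\frac{(dn)^{3/2}}{\sqrt{dn(d+n+1)}}\ge d\sqrt{n/3}.
\]
So $s\,\E\|Z_T\|_*\ge R/\sqrt3$.

\emph{Step 3: the learner gains at most $R/10$.}
We have $\E\ip{g_1,x_1}=0$. We also have $\E\ip{w_t,x_t}=0$, since $\Xi_t$ is independent of $(U,x_t)$. Thus for $t\ge2$,
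\[
-\E\ip{g_t,x_t}=\theta s_t\,\E\ip{\Sigma-I,\ x_tZ_{t-1}^\top}.
\]
Condition on $(Z_{t-1},\omega)$. The rotation $U$ remains uniform, and $x_t$ belongs to a fixed list of at most $2^B$ points of $\Bop$. For each $x$ in this list, the function
\[
U\mapsto\ip{U\Sigma_0U^\top-I,\ xZ_{t-1}^\top}
\]
has mean zero. Its Lipschitz constant is at most $2d\|Z_{t-1}\|_\op/\sqrt\ell$, because
\[
\|U\Sigma_0U^\top-U'\Sigma_0U'^\top\|_*\le2\|\Sigma_0\|_F\|U-U'\|_F .
\]
Bound the value at $x_t$ by the maximum over the list. Facts~\ref{fact:haar} and~\ref{fact:gauss}, together with \eqref{eq:sums}, give
\[
-\sum_t\E\ip{g_t,x_t}\le s\cdot K\cdot\frac{4d\sqrt n}{\sqrt\ell}\sqrt{\frac Bd}=4K\sqrt{\frac B{d\ell}}\;R .
\]
With $c=(40K)^{-2}$, this is at most $R/10$. Hence $\E\,\regret_T\ge(1/\sqrt3-1/10)R$.

\emph{Step 4: the covariance is admissible with high probability.}
Let $W=\theta\sum_{t\ge2}s_t^2\Xi_t\Xi_t^\top$, so that $\sum_tw_tw_t^\top=\Gamma^{1/2}W\Gamma^{1/2}$. Let $\mathcal E$ be the event that $\|W\|_\op\le ns^2$ and $\sum_t\|u_t\|_F^2\le\lambda_d/4$. On $\mathcal E$,
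\[
G_T\preceq2\sum_tw_tw_t^\top+2\sum_tu_tu_t^\top\preceq4ns^2\Sigma+\frac{\lambda_d}2I=\frac12U\Lambda'U^\top+\frac{\lambda_d}2I\preceq U\Lambda U^\top,
\]
so the sequence lies in $\mathcal S_T(\Lambda)$.

By \eqref{eq:sums}, $\E W\preceq\frac23ns^2I$ and
\[
\E\|W-\E W\|_F^2=\theta^2\sum_{t\ge2}s_t^4\,nd(d+1)\le2\theta s^4nd^2 .
\]
By \eqref{eq:drift}, $\E\sum_t\|u_t\|_F^2\le2\theta s^2nd^2=\theta d\ell\Omega/4$. The inequalities of Chebyshev and Markov now give
\[
\Pr(\mathcal E^c)\le\frac{18\theta d^2}n+\frac{\theta d\ell\Omega}{\lambda_d}\le\frac{19\theta d^2\Omega}{\lambda_d}\le\frac1{2500\,d}.
\]

\emph{Step 5: the exceptional event contributes little.}
We bound the $L^2$ norms of the three parts of the regret.
\begin{itemize}
\item Since $\|x_t\|_F\le\sqrt d$, \eqref{eq:sums} and \eqref{eq:drift} bound the $L^2$ norm of $\sum_t\ip{u_t,x_t}$ by $2\sqrt d\,R$.
\item The terms $\ip{w_t,x_t}$ are martingale differences with conditional variance $\theta s_t^2\|\Gamma^{1/2}x_t\|_F^2\le2d\theta s_t^2$. Their sum has $L^2$ norm at most $s\sqrt{2d}\le\sqrt2R$.
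\item The term $s\|Z_T\|_*\le s\sqrt d\,\|Z_T\|_F$ has $L^2$ norm at most $R$.
\end{itemize}
So $\regret_T$ has $L^2$ norm at most $5\sqrt d\,R$. By Cauchy--Schwarz and Step 4, $\E[|\regret_T|\mathbf 1_{\mathcal E^c}]\le R/10$. Therefore
\[
\E[\regret_T\mathbf 1_{\mathcal E}]\ge\Big(\frac1{\sqrt3}-\frac15\Big)R>\frac18\sqrt{d\ell\Omega}.
\]
The gradients and the event $\mathcal E$ are independent of $\omega$. Hence some outcome in $\mathcal E$ gives a fixed sequence with the stated expected regret.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor}}\label{pf:cor}
\begin{proof}
For the lower bound, let $g_i=\pm\sqrt{\lambda_i}\,e_ie_i^\top\in\R^{d\times n}$ for $i\le d$, with independent uniform signs, and let the remaining gradients be zero. Then $G_T=\Lambda$ and $\|S_T\|_*=\tr\Lambda^{1/2}$, while every learner has expected loss zero. Together with Thm.~\ref{thm:lower}, this shows that the worst-case expected regret is at least
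\[
\max\Big\{\tr\Lambda^{1/2},\ \frac18\sqrt{d\ell\,\Omega_\ell(\Lambda)}\Big\}\ge\frac{\Psi_\ell}9 .
\]

For the upper bound, let $v=\tr\Lambda$. Run Alg.~\ref{alg:spread} with $x_1=0$, $D=2$, $r=d$ and $\gamma=v/(22d^{3/2}T)^2$. Since $\Omega_\ell$ is nondecreasing in the eigenvalues, Thm.~\ref{thm:op} bounds the regret on $\mathcal S_T(\Lambda)$ by
\[
4\tr\Lambda^{1/2}+9\sqrt{d\ell\,\Omega_\ell(\Lambda)}+\sqrt v\le9\Psi_\ell .
\]

It remains to count bits. As in Step 3 of Sec.~\ref{pf:op}, $\hat G_t\preceq G_t+T\gamma I\preceq2vI$. Write $\hat G_t=YY^\top$ with $Y\in\R^{d\times(\ell-1)}$, and round each entry of $Y$ to the nearest multiple of $\nu=\gamma/(4d\sqrt v)$. This changes $YY^\top$ by at most $2\sqrt{2v}\,d\nu+d^2\nu^2\le\gamma$ in operator norm, and keeps it positive semidefinite of rank less than $\ell$. Round $q_t$ up to a multiple of $\gamma$. The same step shows that $q_t=O(v)$. The state thus consists of at most $d\ell$ integers, each bounded by a polynomial in $d$ and $T$.
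\end{proof}

\end{document}
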